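# Square-root complexity bounds for integer knapsack problems in exact real arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov solved knapsack problems in a number of exact real operations that is almost linear in the capacity and the weights. We ask whether this model really needs a linear number of operations, and show that it does not. Our algorithms are deterministic. They use the four arithmetic operations and comparisons at unit cost, and no rounding instruction. Up to logarithmic factors, the non-negative integer solutions of an $n$-dimensional equation $\langle a,x\rangle=b$ with positive integer weights and arbitrary upper bounds can be counted in $n+n^{3/4}\sqrt b$ operations, and in $n+b^{11/12}$ operations if the weights are distinct. Without upper bounds, they can also be counted in $n^{5/2}\sqrt{\|a\|_\infty}$ operations, and an integer linear objective can be maximized in $n+\sqrt{b(1+G)}$ operations, where $G$ is the integrality gap. The square root is optimal for the underlying task of recovering one coefficient of an arbitrary polynomial from its remainder modulo a fixed polynomial. We claim no improvement in bit complexity.

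**Keywords:** Integer programming, knapsack problem, generating functions, exact real arithmetic, Fast Fourier Transform.

## 1 Introduction

**Motivation.** Let $a$ be a vector of $n$ positive integers, let $w=\|a\|_\infty$, and let $b$ be a positive integer. For bounds $u_i\in Z_+\cup\{\infty\}$, consider

$$B_a^u(b)=\{x\in Z_+^n:\ \langle a,x\rangle=b,\ x\le u\}.$$

The number of its elements, $\mathcal N(B_a^u(b))$, is called its *integer volume*. Nesterov [20] applied the Fast Fourier Transform (FFT) to the generating functions of these sets. He found the volume in the boolean case in $\tilde O(\|a\|_1)$ operations, where $\tilde O$ hides logarithmic factors. For $c\in Z^n$, he found

$$f^*=\max\{\langle c,x\rangle:\ x\in B_a^\infty(b)\} \tag{1.1}$$

in $\tilde O(\|a\|_1+b)$ operations. In these estimates an operation on exact real numbers costs one unit.

Later bounds remain linear in the size of the numbers. The method of Jin and Wu [16] counts in $\tilde O(n+b)$ field operations. For $u=\infty$, fast evaluation of linear recurrences [10] counts in $\tilde O(\|a\|_1)$ operations. Feasibility can be decided, even on an ordinary computer, in time $\tilde O(n+b)$ [6, 7], in time $\tilde O(n+w)$ for $u=\infty$ [14], and in time $O(n+w^{1+o(1)})$ for finite $u$ [15]. Linear dependence was believed to be optimal for ordinary computers because of a reduction from the Strong Exponential Time Hypothesis [1]. That hypothesis has recently been reported to be false (see [18]). Still, we know of no published algorithm with $b^{1-\delta}\,\mathrm{poly}(n)$ operations, $\delta>0$, either for an ordinary computer or for exact arithmetic without rounding.

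The schemes of [20] compute a whole table of coefficients in order to use one of them. This suggests our question:

> *In exact real arithmetic, can one knapsack problem be solved in far fewer operations than there are entries in this table?*

Rounding must be excluded, since with unit-cost integer division every problem in PSPACE takes polynomially many operations [3]. We allow only $+,-,\times,/$ and comparisons. In particular, we do not need the exponentials and logarithms used in [20].

A simple example shows why the answer is positive. The boolean volumes are the coefficients $f_m\le 2^n$ of $f(t)=\prod_i(1+t^{a_i})$, where we may assume $a_i\le b$. Take $\rho=2^{-n-2}$ and multiply the factors modulo $t^q-\rho$. This is Dynamic Programming with only $q$ states, and it takes $O(n(q+\ln b))$ operations. At the end, the state $s=b\bmod q$ holds the number

$$f_s+f_{s+q}\,\rho+f_{s+2q}\,\rho^2+\cdots .$$

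Its terms occupy disjoint blocks of binary digits. One comparison reveals one digit, so we reach $f_b$ after $O(n(1+b/q))$ operations. For $q=\lceil\sqrt b\,\rceil$, the total is $O(n\sqrt b)$.

This example loses the weak dependence on $n$ achieved in [20]. It also does not cover a capacity much larger than the weights, or an objective function. We prove the following bounds.

| Problem | Restriction | Operations, up to logarithms |
|---|---|---|
| Integer volume (Theorem 1) | none | $n+n^{3/4}b^{1/2}$ |
| Integer volume (Theorem 1) | distinct weights | $n+\min\{n^{1/4}b^{3/4},\,b^{11/12}\}$ |
| Integer volume (Theorem 2) | $u=\infty$ | $n^{5/2}w^{1/2}$ |
| Optimal point of (1.1) (Theorem 3) | $u=\infty$, integrality gap $G$ | $n+\min\{b,\sqrt{b(1+G)}\}$ |
| Feasibility (Corollary 1) | $u=\infty$ | $n+\min\{b^{1/2},\,w^{11/12}\}$ |

Thus, for distinct weights, the estimate $\tilde O(n+b)$ for counting improves by a power of $b$ whenever $n\le b^{1-\delta}$. In the boolean case with distinct weights, the estimate $\tilde O(\|a\|_1)$ of [20] becomes $\tilde O(\|a\|_1^{7/8})$. For exact optimization our bound is sublinear only when $G$ is smaller than $b$. We do not know whether this restriction is necessary.

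The closest earlier work is Nederlof's Merlin–Arthur protocol for Subset Sum [19]; see also [22]. There a prover, who needs time linear in $b$, lists the volumes in one residue class. A verifier checks the list in about $\sqrt b\,\mathrm{poly}(n)$ steps by running a recurrence of the above kind at a random point. We use the fact that, at a very small real point, the recurrence produces the list itself.

Packing many integers into one real number is Kronecker substitution, whose power in unit-cost models is known [23], [8, Appendix A]. We also borrow the covering of a cyclic group by short progressions from [17], the use of power sums from [16], residue formulas of the type found in [2, 5], an irreducibility argument from [13], and the counting of sign vectors from [12].

**Contents.** Section 2 develops the extraction of a single coefficient and applies it to integer volumes. Section 3 replaces the capacity by the largest weight when $u=\infty$. Section 4 treats problem (1.1). The Appendix shows that the extraction procedure is optimal among all procedures that see an arbitrary polynomial only through a fixed remainder.

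**Notation.** We write $F_m$ or $[t^m]F$ for the coefficient of $t^m$ in $F$. The symbol $\tilde O$ hides a fixed power of the logarithm of $n$, of the input integers, and of the parameters named in the statement. Integers of polylogarithmic length are handled in the usual way and may serve as addresses. For a real $z$ with $|z|\le 2^L$, bisection finds $\lfloor z\rfloor$ in $O(L)$ operations, and we always pay this price for rounding.

For $q\ge1$ and real $\rho\neq0$, let $A=R[t]/(t^q-\rho)$. The *residue* of a polynomial is its image in $A$, stored as $q$ coefficients. For every integer $m$,

$$t^m=\rho^{\lfloor m/q\rfloor}\,t^{m\bmod q}\quad\text{in }A, \tag{1.2}$$

and the scalar factor is found by repeated squaring.

We use the following standard facts [4, 11]. Over a commutative ring containing the rationals, the product, the reciprocal (for constant term 1) and the exponential (for constant term 0) of power series can be computed to order $d$ in $\tilde O(d)$ operations. A product of $N$ polynomials of total degree $d$ takes $\tilde O(N+d)$ operations [20, Lemma 2]. In particular, one multiplication in $A$ costs $\tilde O(q)$.

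## 2 One coefficient of a generating function

Let $L\ge1$ be an integer. We consider polynomials $F\in Z[t]$ satisfying

$$|F_m|\le 2^{L(1+m/b)},\qquad m\ge0. \tag{2.1}$$

**Lemma 1** *Let $F$ satisfy (2.1), let $1\le q\le 2b$, and let $\rho=2^{-6L}$. Given the residue of $F$, the coefficient $F_b$ can be found in $O(Lb/q)$ operations.*

**Proof:**
Write $b=s+Jq$ with $0\le s<q$, and put

$$z_j=\sum_{h\ge0}F_{s+(j+h)q}\,\rho^h,\qquad j=0,\dots,J.$$

By (1.2), $z_0$ is the coefficient of $t^s$ in the residue. For $j\le J$ we have $s+(j+h)q\le(1+2h)b$. Hence $|F_{s+jq}|\le 2^{2L}$ and

$$|z_j-F_{s+jq}|\le\sum_{h\ge1}2^{L(2+2h)-6Lh}\le\sum_{h\ge1}4^{-h}=\tfrac13 .$$

So $F_{s+jq}$ is the integer nearest to $z_j$, and bisection finds it in $O(L)$ operations. Then $z_{j+1}=(z_j-F_{s+jq})/\rho$. After $J+1\le 3b/q$ rounds we have $F_b$. □

**Lemma 2** *Let $F$ satisfy (2.1), and let $K\ge1$. Assume that for $\rho=2^{-6L}$ and every prime $q\le2b$, the residue of $F$ can be computed in $\tilde O(N+Kq)$ operations. Then $F_b$ can be found in*

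$$\tilde O\big(N+K+L+\sqrt{KLb}\,\big)$$

*operations.*

**Proof:**
Let $q_0=\min\{b,\lceil\sqrt{Lb/K}\,\rceil\}$. A sieve finds a prime $q\in[q_0,2q_0]$ in $\tilde O(q_0)$ operations. Then $Kq\le 2K+2\sqrt{KLb}$ and $Lb/q\le L+\sqrt{KLb}$. Apply Lemma 1. □

For a product of $N$ binomials, multiplying the factors one at a time gives $K=N$. The next two lemmas reduce $K$. In both, $\sigma_i\in\{-1,1\}$ and $e_i\in\{1,\dots,b\}$ for $i=1,\dots,N$.

**Lemma 3** *For prime $q$, the residue of $\prod_{i=1}^N(1+\sigma_it^{e_i})$ can be computed in $\tilde O(N+q\sqrt N)$ operations.*

**Proof:**
Let $s=\min\{\lceil\sqrt N\,\rceil,\,q-1\}$. For any integer $e$, two of the numbers $0,e,\dots,se$ are at cyclic distance at most $q/s$ modulo $q$. Hence there are integers $\lambda,v$ with

$$\lambda e\equiv v \pmod q,\qquad 1\le\lambda\le s,\qquad |v|\le q/s.$$

Let $d_\lambda\in\{1,\dots,q-1\}$ be the inverse of $\lambda$ modulo $q$. There are $O(q)$ pairs $(\lambda,v)$ in the above range. By listing their values $vd_\lambda\bmod q$, we assign a pair to every class modulo $q$, and thus a pair $(\lambda_i,v_i)$ to every $e_i$.

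Fix $\lambda$, and let $N_\lambda$ be the number of indices with $\lambda_i=\lambda$. For these indices we have, in $A$,

$$\sigma_it^{e_i}=y_i\,(t^{d_\lambda})^{v_i},\qquad y_i=\sigma_i\,\rho^{(e_i-v_id_\lambda)/q},$$

where the exponent of $\rho$ is an integer. Expand the Laurent polynomial

$$\prod_{i:\ \lambda_i=\lambda}(1+y_iX^{v_i}).$$

Up to a power of $X$, it is a product of polynomials of total degree at most $N_\lambda q/s$. So the expansion costs $\tilde O(N_\lambda q/s)$. Substitute $X=t^{d_\lambda}$ term by term, using (1.2). Finally, multiply the $s$ resulting elements of $A$.

The total cost is $\tilde O(Nq/s+sq)$. For either value of $s$, this is $\tilde O(N+q\sqrt N)$. □

**Lemma 4** *For $k\ge1$, the residue of*

$$E(t)=\sum_{I\subseteq\{1,\dots,N\},\ |I|\le k}\ \prod_{i\in I}\sigma_it^{e_i}$$

*can be computed in $\tilde O(N+kq)$ operations.*

**Proof:**
By (1.2), $\sigma_it^{e_i}=y_it^{s_i}$ in $A$, with real $y_i$ and $0\le s_i<q$. For each $s$, let $D_s(X)=\prod_{i:\,s_i=s}(1-y_iX)$. Then

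$$-\frac{XD_s'(X)}{D_s(X)}=\sum_{j\ge1}p_{s,j}X^j,\qquad p_{s,j}=\sum_{i:\ s_i=s}y_i^j.$$

Hence all $p_{s,j}$ with $s<q$ and $j\le k$ can be computed in $\tilde O(N+kq)$ operations. Within the same bound we form the elements $p_j=\sum_s p_{s,j}t^{js}$ of $A$, $j\le k$. Now

$$\prod_{i=1}^N(1+X\sigma_it^{e_i})\equiv\exp\Big(\sum_{j=1}^k\frac{(-1)^{j-1}}{j}\,p_jX^j\Big)\pmod{X^{k+1}}$$

in $A[X]$. The exponential costs $\tilde O(k)$ operations in $A$. The sum of its first $k+1$ coefficients is the residue of $E$. □

**Theorem 1** *For any bounds $u$, the volume $\mathcal N(B_a^u(b))$ can be computed in*

$$\tilde O\big(n+n^{3/4}b^{1/2}\big)$$

*operations of exact real arithmetic. If the weights are pairwise distinct, it can also be computed in*

$$\tilde O\big(n+\min\{n^{1/4}b^{3/4},\ b^{11/12}\}\big)$$

*operations.*

**Proof:**
Discard the items with $a_i>b$. If none remain, the volume is zero. Otherwise it is the coefficient of $t^b$ in

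$$\prod_i\sum_{x=0}^{u_i}t^{xa_i}=\prod_i\Big[(1-t^{(u_i+1)a_i})\prod_{j\ge0}(1+t^{2^ja_i})\Big],$$

where the first binomial is absent if $u_i=\infty$. Omit all binomials with exponent greater than $b$. This leaves a polynomial

$$F(t)=\prod_{h=1}^N(1+\sigma_ht^{e_h}),\qquad F_b=\mathcal N(B_a^u(b)).$$

Item $i$ contributes at most $\ell=\lfloor\log_2b\rfloor+2$ binomials, each with exponent at least $a_i$. In particular, $N\le n\ell$.

Since $|F_m|\le2^N$, Lemmas 2 and 3 apply with $L=N$ and $K=\sqrt N$. This gives the first bound.

Now let the weights be distinct. Put $\hat F(t)=\prod_h(1+t^{e_h})$ and $r=2^{-1/\sqrt b}$. Then

$$\log_2\hat F(r)\le\frac{\ell}{\ln2}\sum_{j\ge1}r^j=\frac{\ell}{(2^{1/\sqrt b}-1)\ln 2}\le3\ell\sqrt b .$$

Therefore

$$|F_m|\le\hat F_m\le r^{-m}\hat F(r)\le2^{3\ell\sqrt b+m/\sqrt b}, \tag{2.2}$$

and (2.1) holds with $L=\lceil3\ell\sqrt b\,\rceil$. With $K=\sqrt N$, Lemma 2 gives $\tilde O(n+n^{1/4}b^{3/4})$.

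Finally, let $k=\lceil b^{1/3}\rceil$. Call a binomial *long* if its exponent exceeds $b/k$, and *short* otherwise. Replace the product of the long binomials by the polynomial $E$ of Lemma 4. The omitted terms have degree greater than $b$, so $F_b$ does not change. The new coefficients are still bounded in absolute value by $\hat F_m$, so (2.2) remains true.

Short binomials come from items with $a_i\le b^{2/3}$, so there are at most $\ell b^{2/3}$ of them. By Lemmas 3 and 4, the residue of the new polynomial costs $\tilde O(n+b^{1/3}q)$. Lemma 2 with $K=b^{1/3}$ gives $\tilde O(n+b^{11/12})$. □

In the boolean case we may assume $b\le\|a\|_1$. Distinct weights satisfy $n^2\le2\|a\|_1$, so the first bound is then $\tilde O(\|a\|_1^{7/8})$.

## 3 Volumes for large capacities

When $u=\infty$, the capacity can be arbitrarily large compared with the weights. We now express the volume through one coefficient of a polynomial of degree $\tilde O(nw)$. The tool is the characteristic function $\sum_x e^{\langle c,x\rangle}$ of [20], taken along the line $c_j=\tau ja_j$.

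For $j\ne i$, put $\mu_{ij}=(j-i)a_j$. Let $C_i$ be the set of integer vectors $x=(x_j)_{j\ne i}$ with $0\le x_j<a_i$. Write $\mu_i(x)=\sum_{j\ne i}\mu_{ij}x_j$, and let

$$\Pi_i=\Big\{x\in C_i:\ \sum_{j\ne i}a_jx_j\equiv b\pmod{a_i}\Big\}.$$

Define a linear functional on power series in $\tau$ by

$$\varphi_i(h)=(2n-2)!\ [\tau^{n-1}]\ \theta_i(\tau)h(\tau),\qquad \theta_i(\tau)=e^{ib\tau}\prod_{j\ne i}\frac{a_i\mu_{ij}\tau}{e^{a_i\mu_{ij}\tau}-1}.$$

Here $i$ is the index of an item. Finally, put

$$T_i=\sum_{x\in\Pi_i}\varphi_i\big(e^{\tau\mu_i(x)}\big),\qquad D_i=(2n-2)!\prod_{j\ne i}(-a_i\mu_{ij}),$$

$$\gamma=n^2(w^2+b),\qquad H=(2n)!\,(4\gamma w)^n .$$

**Lemma 5** *We have*

$$\mathcal N(B_a^\infty(b))=\sum_{i=1}^n\frac{T_i}{D_i}. \tag{3.1}$$

*For each $i$, the numbers $\varphi_i(e^{\tau\mu_i(x)})$, $x\in C_i$, are integers, and their absolute values sum to at most $H$.*

**Proof:**
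Fix a real $\tau\ne0$. The rational function $\prod_j\big(1-(e^{j\tau}t)^{a_j}\big)^{-1}$ vanishes at infinity. Its poles are $t=\zeta e^{-i\tau}$ with $\zeta^{a_i}=1$, and all of them are simple. Expanding in partial fractions and taking the coefficient of $t^b$, we get

$$\sum_{x\in B_a^\infty(b)}e^{\tau\sum_jja_jx_j}=\sum_{i=1}^n\frac{e^{ib\tau}}{a_i}\sum_{\zeta^{a_i}=1}\zeta^{-b}\prod_{j\ne i}\frac1{1-\zeta^{a_j}e^{\mu_{ij}\tau}} .$$

Apply the identity $(1-X)^{-1}=(1+X+\dots+X^{a_i-1})/(1-X^{a_i})$ to each factor, and sum over $\zeta$. The right-hand side becomes

$$\sum_{i=1}^n\frac{e^{ib\tau}\sum_{x\in\Pi_i}e^{\tau\mu_i(x)}}{\prod_{j\ne i}(1-e^{a_i\mu_{ij}\tau})}=\sum_{i=1}^n\frac{(2n-2)!\ \theta_i(\tau)}{D_i\,\tau^{n-1}}\sum_{x\in\Pi_i}e^{\tau\mu_i(x)} .$$

Comparing the constant terms of the Laurent expansions at $\tau=0$ gives (3.1).

Consider the series $\sum_kh_k\tau^k$ with $(2k)!\,h_k\in Z$ for all $k$. They form a ring, because $(2k)!\,(2l)!$ divides $(2k+2l)!$. By the geometric series, this ring contains the reciprocal of each of its elements with constant term 1. It contains $e^{m\tau}$ for every integer $m$, and $(e^{m\tau}-1)/(m\tau)$ for every integer $m\ne0$. Hence it contains $\theta_i(\tau)e^{\tau\mu_i(x)}$, which proves integrality.

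For $|\tau|\le1/\gamma$ and $x\in C_i$, we have $|a_i\mu_{ij}\tau|\le1$ and $|(ib+\mu_i(x))\tau|\le1$. Moreover, $|z/(e^z-1)|\le1/(3-e)<4$ for complex $|z|\le1$. Cauchy's estimate gives $|\varphi_i(e^{\tau\mu_i(x)})|\le(2n)!\,(4\gamma)^n$. Since $|C_i|\le w^n$, the last claim follows. □

**Theorem 2** *The volume $\mathcal N(B_a^\infty(b))$ can be computed in $\tilde O(n^{5/2}w^{1/2})$ operations of exact real arithmetic.*

**Proof:**
If $n>w$, the method of [10] needs only $\tilde O(nw)$ operations. So let $n\le w$. Put $\ell=\lfloor\log_2w\rfloor+1$ and $\beta=n\ell w$.

Fix $i\ne j$, and define

$$y_h=e^{2^h\mu_{ij}\tau}\ t^{\,(2^ha_j)\bmod a_i},\qquad 0\le h<\ell .$$

Let $I(x)$ be the set of positions of the ones in the binary expansion of $x$. Classifying the integers $x<a_i$ by the highest position at which they differ from $a_i$, we obtain

$$S_{ij}:=\sum_{x=0}^{a_i-1}\ \prod_{h\in I(x)}y_h=\sum_{h\in I(a_i)}\ \prod_{g\in I(a_i),\ g>h}y_g\ \prod_{g<h}(1+y_g). \tag{3.2}$$

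The term of the first sum with index $x$ has the form $e^{\tau\mu_{ij}x}t^m$, where $m\equiv a_jx\pmod{a_i}$ and $0\le m\le\ell w$.

Let $\varphi_i$ act on each coefficient of a polynomial in $t$, and put

$$P_i(t)=\varphi_i\Big(\prod_{j\ne i}S_{ij}\Big),\qquad Q_i(t)=\sum_{0\le m\le\beta,\ \ m\equiv b\ (\mathrm{mod}\ a_i)}t^{\beta-m}.$$

The degree of $P_i$ is at most $\beta$, so $[t^\beta]P_iQ_i=T_i$. By Lemma 5, all coefficients of $P_iQ_i$ are integers of absolute value at most $H$.

We combine these $n$ polynomials into one. Let

$$W=4nH,\qquad F=\sum_{i=1}^n\lfloor W/D_i\rfloor\,P_iQ_i .$$

By (3.1),

$$\big|F_\beta-W\,\mathcal N(B_a^\infty(b))\big|\le\sum_i|T_i|\le W/4 .$$

Thus the volume is the integer nearest to $F_\beta/W$. Also $|F_m|\le W^2$ for all $m$, so (2.1) holds with $\beta$ in place of $b$ and with $L=\tilde O(n)$. Each of the $n+1$ roundings just described costs $\tilde O(n)$.

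It remains to compute the residue of $F$. The functionals $\varphi_i$ commute with reduction modulo $t^q-\rho$, and they depend only on series modulo $\tau^n$. So we work in $A[\tau]/(\tau^n)$, where one operation costs $\tilde O(nq)$. By (3.2), all the products $\prod_{j\ne i}S_{ij}$ take $\tilde O(n^2)$ such operations. The series $\theta_i$ cost $\tilde O(n^3)$ in total. Each $Q_i$ is a monomial times a geometric sum, so repeated doubling computes its residue in $O(\ln(2\beta))$ operations in $A$.

Hence Lemma 2 applies with $K=n^3$, and the total cost is

$$\tilde O\big(n^3+\sqrt{n^3\cdot n\cdot nw}\,\big)=\tilde O(n^{5/2}w^{1/2}). \qquad □$$

## 4 The optimization problem

Let $\lambda=\max_ic_i/a_i$. The linear relaxation of (1.1) has value $\lambda b$. The reduced costs $r_i=\lambda a_i-c_i$ are non-negative, and every feasible $x$ satisfies $\langle c,x\rangle=\lambda b-\langle r,x\rangle$. For a feasible problem, the *integrality gap* is

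$$G=\lambda b-f^*=\min\{\langle r,x\rangle:\ x\in B_a^\infty(b)\}.$$

To optimize we need only one good solution. This lets us use a generating function with much shorter coefficients.

Put $k=\lceil\log_2(b+1)\rceil$. A *packet* is either the zero vector, or a vector $p$ with $\langle a,p\rangle\le b$ whose only non-zero entry is one of $1,2,4,\dots$. The set $\mathcal P$ of all packets has at most $1+nk$ elements. The next lemma is a form of Gomory's irreducibility argument [13].

**Lemma 6** *If (1.1) is feasible, then some optimal solution is a sum of $k$ packets.*

**Proof:**
Let $x$ be the lexicographically smallest optimal solution. Suppose that two different integer vectors $y,y'$ with $0\le y,y'\le x$ satisfy $\langle a,y\rangle=\langle a,y'\rangle$. Then both points $x\pm(y-y')$ are feasible, and hence both are optimal. One of them precedes $x$, which is a contradiction.

So $y\mapsto\langle a,y\rangle$ maps these vectors injectively into $\{0,\dots,b\}$, and $\prod_i(x_i+1)\le b+1$. The binary expansion of $x_i$ has at most $\log_2(x_i+1)$ ones. Therefore $x$ is a sum of at most $k$ non-zero packets. □

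**Lemma 7** *Let the packets of a set $\mathcal P'\subseteq\mathcal P$ carry labels $v_p\in\{0,\dots,V\}$, where $V\ge1$. In*

$$\tilde O\big(n+\min\{b,\sqrt{bV}\}\big)$$

*operations we can find a sequence of $k$ packets from $\mathcal P'$ with total weight $b$ and least total label, or report that no sequence has weight $b$.*

**Proof:**
Let $M=|\mathcal P|^k+1$. For lists $\mathcal P_1,\dots,\mathcal P_k\subseteq\mathcal P'$, consider

$$F(t)=\prod_{h=1}^k\ \sum_{p\in\mathcal P_h}M^{V-v_p}\,t^{\langle a,p\rangle}.$$

If no sequence in $\mathcal P_1\times\dots\times\mathcal P_k$ has weight $b$, then $F_b=0$. Otherwise let $v^*$ be the least total label of such a sequence. There are fewer than $M$ sequences, so

$$M^{kV-v^*}\le F_b<M^{kV-v^*+1}.$$

Given $F_b$, we find $v^*$ by bisection on the exponent in $\tilde O(1)$ operations.

All coefficients of $F$ are less than $M^{kV+1}$, so (2.1) holds with $L=\tilde O(V)$. By (1.2), the residue of $F$ costs $\tilde O(n+q)$. If $V\le b$, Lemma 2 finds $F_b$ in $\tilde O(n+\sqrt{bV})$ operations. If $V>b$, we multiply the $k$ factors modulo $t^{b+1}$ in $\tilde O(n+b)$ operations, in the spirit of [20].

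To obtain the sequence, start with all lists equal to $\mathcal P'$. Split one list in two, and keep a half for which $v^*$ does not change. After $\tilde O(1)$ such steps every list has one element. □

**Theorem 3** *Feasibility of (1.1) can be decided in $\tilde O(n+\sqrt b)$ operations of exact real arithmetic. If the problem is feasible, an optimal solution can be found in*

$$\tilde O\big(n+\min\{b,\sqrt{b(1+G)}\}\big)$$

*operations. For $0<\epsilon\le1$, a feasible $x$ with $f^*-\langle c,x\rangle\le\epsilon G$ can be found in $\tilde O(n+\sqrt{b/\epsilon})$ operations. The gap $G$ need not be known in advance.*

**Proof:**
The first claim follows from Lemmas 6 and 7 with zero labels.

Let the problem be feasible. Let $\Gamma$ be the least number such that some $k$ packets, each with $\langle r,p\rangle\le\Gamma$, have total weight $b$. We find $\Gamma$ in $\tilde O(n+\sqrt b)$ operations by sorting the values $\langle r,p\rangle$ and bisecting, again with zero labels. Since $r\ge0$, Lemma 6 gives

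$$\Gamma\le G\le k\Gamma .$$

Choose $\Delta\ge1$, and apply Lemma 7 with

$$\mathcal P'=\{p:\ \langle r,p\rangle\le k\Gamma\},\qquad v_p=\lfloor k\langle r,p\rangle/\Delta\rfloor,\qquad V=1+\lfloor k^2\Gamma/\Delta\rfloor .$$

Let $v^*$ be the least total label, and let $x$ be the sum of the packets returned. The packets of Lemma 6 belong to $\mathcal P'$, so $v^*\le kG/\Delta$. Hence

$$\langle r,x\rangle<\frac\Delta k\,(v^*+k)\le G+\Delta,$$

that is, $f^*-\langle c,x\rangle<\Delta$.

For $\Delta=1$ the point $x$ is optimal, because the objective is integral. In this case $V\le1+k^2G$, which gives the second claim. For the third, take $\Delta=\max\{1,\epsilon\Gamma\}$. Then $V\le1+k^2/\epsilon$, and the error is either zero or less than $\epsilon\Gamma\le\epsilon G$. □

**Corollary 1** *Whether $B_a^\infty(b)$ is empty can be decided in $\tilde O(n+\min\{b^{1/2},w^{11/12}\})$ operations of exact real arithmetic.*

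**Proof:**
In view of Theorem 3, it is enough to prove the bound $\tilde O(n+w^{11/12})$. Remove repeated weights. If their greatest common divisor does not divide $b$, the set is empty. Otherwise divide the equation by it. The case $n=1$ is now trivial.

For $n\ge2$ distinct weights with greatest common divisor 1, every integer $b\ge2w^2/n$ is representable, by a theorem of Erdős and Graham [9]. So assume $b<2w^2/n$. If $n\ge w^{1/6}$, then $\sqrt b=O(w^{11/12})$, and we use Theorem 3. Otherwise $n^{5/2}w^{1/2}\le w^{11/12}$, and we use Theorem 2. □

## 5 Appendix: Optimality of the extraction procedure

Lemma 1 recovers an $L$-bit coefficient from $q$ real numbers in $T=O(Lb/q)$ operations. For $L\le b$, the best choice of $q$ gives $q+T=O(\sqrt{Lb})$. Reduction modulo $t^{b+1}$, as in [20], gives $q+T=O(b)$. We show that no other modulus improves the order of the smaller of these two bounds. This covers evaluation of the polynomial and of its successive derivatives at any points fixed in advance.

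We model the decoder by an algebraic computation tree. Each inner node either applies an arithmetic operation to inputs, real constants or earlier results, or branches on a test $z\ge0$. Each leaf returns one available value. No division by zero occurs on admissible inputs.

We need a consequence of Warren's theorem [21], given in [12]: *if $s\ge q$ and $d\ge1$, then $s$ real polynomials of degree at most $d$ in $q$ variables realize at most $(8eds/q)^q$ sign vectors in $\{-,0,+\}^s$.*

**Theorem 4** *Let $b\ge2$, $L\ge1$, and let $g\in R[t]$ be a fixed polynomial of degree $q\ge1$. Suppose that a tree of depth $T$ computes $F_b$ from the coefficients of $F\bmod g$, for every polynomial $F$ of degree at most $2b$ with coefficients in $\{0,\dots,2^L-1\}$. Then*

$$q+T=\Omega\big(\min\{b,\sqrt{Lb}\}\big).$$

**Proof:**
We may assume $q\le b/2$. Let $h$ be any of the $2^{L(b+1)}$ polynomials of degree at most $b$ with coefficients in $\{0,\dots,2^L-1\}$. Let $z\in R^q$ be the coefficient vector of $h\bmod g$. For $0\le m\le b$, the remainder of $t^{b-m}h$ equals $\Lambda_mz$, where the matrix $\Lambda_m$ does not depend on $h$. On the input $\Lambda_mz$, the tree returns $h_m$.

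The tree has at most $2^{T+1}$ nodes. The value computed, tested or returned at a node is a quotient $U/U'$ of polynomials in the input. By induction along the path, these can be chosen of degree at most $2^T$, with $U'\ne0$ on every admissible input reaching the node. For all nodes and all $m$, collect the polynomials

$$U'(\Lambda_mz),\qquad U(\Lambda_mz)-v\,U'(\Lambda_mz),\qquad v=0,\dots,2^L-1 .$$

With repetitions if necessary, there are $s=(b+1)2^{T+L+2}\ge q$ of them.

For every $m$, their signs at $z$ determine the path taken on the input $\Lambda_mz$ and the value returned. Hence these signs determine $h$, and

$$2^{L(b+1)}\le(8e\,2^Ts)^q .$$

Taking logarithms and using $qL\le Lb/2$, we get

$$\tfrac12Lb\le q\,\big(2T+\log_2(b+1)+7\big).$$

If $T\ge\log_2b$, then $qT=\Omega(Lb)$, and so $q+T=\Omega(\sqrt{Lb})$. Otherwise $q=\Omega(Lb/\ln b)=\Omega(\sqrt{Lb})$. □

Theorem 4 is not a lower bound for the knapsack problem itself. A faster method could use the product form of the generating function while decoding, or choose its evaluation points adaptively. Whether this can lower the exponent $1/2$ remains open.
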